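# Reducibility and Equivalence in Deep Feedforward Networks: Piecewise Rational versus Algebraic Activations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that there is no piecewise rational activation function for which Sussmann's uniqueness theorem extends to deep nets. Every such function admits an irreducible net, with one, two or three hidden layers, whose output is identically zero. In contrast, we give an explicit increasing sigmoid, written with radicals, for which the theorem holds at every depth and width, with no genericity assumption on the weights. In addition, testing input-output equivalence is shown to be complete for the universal theory of the reals, for every piecewise rational squashing function with algebraic coefficients that is not piecewise linear.

## 1 Sketch of the background

Sussmann [11] proved that an irreducible tanh net with one hidden layer is determined by its input-output (I-O) map, up to sign flips and permutations of nodes. Albertini, Sontag and Maillot [1] traced this to a linear independence property of the activation. Elmohamed and Fox [2] asked whether the theory survives when tanh is replaced by a piecewise rational function, which is cheaper to evaluate. For one hidden layer they obtained a positive answer for two types of such functions. The net in their experiment, however, has three hidden layers.

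For deep tanh nets, uniqueness was proved by Fefferman [3] under genericity conditions, and by Vlačić and Bölcskei [13] without them. The papers [13, 14] also treat other meromorphic sigmoids. These proofs use the infinitely many complex poles of the activation, so they do not apply to algebraic functions. Deep uniqueness is known to fail for the rectifier, for clipping, and for some other piecewise linear functions [13]. All equivalences between rectifier nets on a cube were recently described by Zhang and Bölcskei [18]. Polynomial activations have been studied as well (see [5]), but no single polynomial can serve for all widths.

## 2 The main objectives

We take up three questions left open by this work.

1. Is there *any* piecewise rational activation, of whatever degree and number of pieces, for which irreducible deep nets are unique?
2. If there is none, does deep uniqueness require a transcendental activation?
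3. Can another efficient test of equivalence replace Sussmann's for piecewise rational nets?

Theorem 1 answers the first question in the negative. The cause is the amenability of the affine group. Theorem 2 answers the second in the negative. To our knowledge it gives the first algebraic, or even semialgebraic, activation with uniqueness at all depths and widths. Theorem 3 shows that the test sought in the third question would be as hard as deciding whether a system of polynomial inequalities has a real solution.

## 3 Some Background on Layered Networks

### 3.1 Notation and Definitions

All activations $\sigma:\mathbb R\to\mathbb R$ are continuous.

**Definition 3.1** We call $\sigma$ *squashing* if it has finite, distinct limits at $-\infty$ and $+\infty$. □

**Definition 3.2** A continuous function on $\mathbb R$ is *piecewise rational* if finitely many points cut $\mathbb R$ into intervals on each of which it agrees with a rational function. These rational functions, regarded as functions on the Riemann sphere, are its *pieces*. The *last piece* is the one in force near $+\infty$. A *break point* is a point where the piece changes. The *degree* of a piece is the larger of the degrees of its numerator and denominator in lowest terms. □

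The two types considered in [2] are the softsign $\sigma_p(x)=x/(1+|x|)$ and a family $\sigma_k$, $k\ge1$. The function $\sigma_k$ is odd. With $x_0=k/(k+1)$, it equals $x$ on $[0,x_0]$ and $1-(1-x_0)(x_0/x)^k$ for $x>x_0$.

### 3.2 Network Structure and the I-O Map

A *net* has an input layer $0$, carrying $x_1,\dots,x_m$, and any finite number of nonempty hidden layers, possibly none. A node $v$ of hidden layer $k$ computes

$$g_v=b_v+\sum_{u\in\text{layer }k-1}w_{uv}\,y_u,\qquad y_v=\sigma(g_v), \tag{1}$$

with real weights $w_{uv}$ and threshold $b_v$. A hidden node $u$ is a *parent* of $v$ if $w_{uv}\ne0$. The *ancestors* of $v$ are its parents, their parents, and so on.

The outputs are affine functions of the last layer, and they define the I-O map. In [2], $\sigma$ is applied to the outputs too. That convention does not affect Theorem 1, and it does not affect Theorem 2 when $\sigma$ is injective.

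**Observation 3.3** Piecewise rational functions are closed under linear combination and composition. Hence a one-input net with such an activation computes a piecewise rational function. □

## 4 Synopsis of Reducibility and Uniqueness

### 4.1 The Reducibility Conditions

Sussmann's conditions can be read in any layer. A net is *reducible* if one of the following occurs.

1. Some hidden node has all its outgoing weights equal to zero.
2. Two nodes of one hidden layer have the same vector of incoming weights and threshold, up to sign.
3. Some hidden node has all its incoming weights equal to zero.

For odd $\sigma$, each condition allows a node to be removed without changing the I-O map. If a layer becomes empty, the map is constant and all hidden layers can be dropped.

An activation may satisfy one-layer identities other than oddness. Following [13], we account for all of them by a further condition.

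4. Some nodes of one layer have proportional incoming weights, so that $g_j=a_j\ell+b_j$ for a single linear form $\ell$ in the preceding layer, and the functions $1$ and $\sigma(a_jt+b_j)$ of $t\in\mathbb R$ are linearly dependent.

**Definition 4.1** A net is *irreducible* if none of conditions 1–3 occurs. It is *strongly irreducible* if none of conditions 1–4 occurs. □

### 4.2 The Uniqueness Condition

A *sign flip* negates the threshold and all incoming and outgoing weights of a hidden node. A *permutation* relabels the nodes of a hidden layer.

**Definition 4.2** An activation has the *deep uniqueness property* if any two irreducible nets with the same I-O map have the same layer sizes and are related by sign flips and permutations. □

By [13], tanh has this property. A polynomial does not, since its dilates and translates span a space of finite dimension. This already gives irreducible nets with one hidden layer and output zero.

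## 5 Piecewise Rational Functions and the Loss of Uniqueness

### 5.1 Examples

The functions of [2] lose uniqueness at the second hidden layer, because

$$\sigma_p(\sigma_p(x))=\tfrac12\sigma_p(2x),\qquad \sigma_k(\tfrac12\sigma_k(x))=\tfrac12\sigma_k(x). \tag{2}$$

Both identities come from pieces of degree one. One might expect pieces of high degree, with generic coefficients, to avoid such identities. We now show that they cannot.

### 5.2 Definitions and Observations

**Definition 5.1** Let $G$ be the group of maps $x\mapsto ax+b$ with $a>0$ and $b\in\mathbb R$. It acts on $\mathbb C$ as well as on $\mathbb R$. □

**Observation 5.2** The group $G$ is solvable, hence amenable as a discrete group. By Følner's criterion [4], for every finite $\Sigma\subset G$ there is a finite nonempty $\Phi\subset G$ with $|\Phi\Sigma|\le2|\Phi|$. □

The next lemma adapts a dimension count that Tamari [12] used for group rings.

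**Lemma 5.3** *Let $r_1,\dots,r_s$ be real rational functions of degree at most $d$, where $d\ge1$ and $s>8d$. There are real numbers $c_{j,\gamma}$, not all zero and only finitely many nonzero, such that*

$$\sum_{j=1}^s\sum_{\gamma\in G}c_{j,\gamma}\;r_j\circ\gamma=0. \tag{3}$$

**Proof.** Every complex number is the image of $0$, $i$ or $-i$ under an element of $G$. Choose a finite $\Sigma\subset G$ such that all finite poles of the $r_j$ lie in $\Sigma\{0,i,-i\}$, and take $\Phi$ from Observation 5.2.

Consider the $s|\Phi|$ functions $r_j\circ\gamma^{-1}$ with $\gamma\in\Phi$. Their finite poles lie in $\Phi\Sigma\{0,i,-i\}$, which has at most $6|\Phi|$ points. All their poles, including a possible one at $\infty$, have order at most $d$. They therefore lie in a complex vector space of dimension at most

$$6d|\Phi|+d+1\le8d|\Phi|<s|\Phi|.$$

So they satisfy a nontrivial linear relation. Its real or its imaginary part gives (3). **QED.**

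### 5.3 An Irreducible Net with Output Zero

**Theorem 1** *Let $\sigma$ be piecewise rational and not a polynomial. There is a strongly irreducible one-input net with output identically zero, having three hidden layers if $\sigma$ has a break point and two otherwise. Consequently, no piecewise rational function has the deep uniqueness property.*

**Proof.**

[1]: *A family of unrelated functions.* If $\sigma$ has a break point, let $S(f)$ denote the set of break points of $f$. Otherwise $\sigma$ is rational, and we let $S(f)$ denote the set of finite complex poles of $f$. In both cases $S(\sigma)$ is finite and nonempty. Fix a real $c$ larger than its diameter, and put

$$h_j(x)=\sigma(x)+j\,\sigma(x-c),\qquad j=1,2,\dots \tag{4}$$

For every $j$, the set $S(h_j)$ is the disjoint union $S'=S(\sigma)\cup(S(\sigma)+c)$. In particular $h_j$ is not constant. We claim that, for real $\alpha,\beta$ and $\gamma,\gamma'\in G$,

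$$h_j\circ\gamma=\alpha\,h_{j'}\circ\gamma'+\beta\quad\Longrightarrow\quad(j,\gamma)=(j',\gamma'). \tag{5}$$

Indeed, the equation forces $\alpha\ne0$, so $\gamma'\gamma^{-1}$ permutes $S'$. It then fixes the least and the greatest real part occurring in $S'$. These two numbers differ, so $\gamma=\gamma'$. Now $(1-\alpha)\sigma(x)+(j-\alpha j')\sigma(x-c)$ is constant. Since $S(\sigma)$ and $S(\sigma)+c$ are disjoint, $\alpha=1$ and $j=j'$.

[2]: *A relation on a half-line.* Let $d_0\ge1$ bound the degrees of the pieces of $\sigma$. The last piece of $\sigma\circ h_j$ has degree at most $2d_0^2$, for every $j$. Lemma 5.3, with $s=16d_0^2+1$, gives a finite sum

$$F(x)=\sum_{j,\gamma}c_{j,\gamma}\;\sigma\bigl(h_j(\gamma x)\bigr) \tag{6}$$

whose coefficients are not all zero and whose last piece is zero. Discard the terms with coefficient zero.

[3]: *Irreducibility.* Among the functions $\sigma(\gamma x)$ and $\sigma(\gamma x-c)$ occurring in (6), keep a maximal family that is linearly independent together with $1$. Express each $h_j\circ\gamma$ in (6) through this family and $1$, and discard the members that are not used. This presents $F$ as a net with two hidden layers.

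Every node has a nonzero outgoing weight. In the first layer the slopes are positive and the outputs are independent together with $1$. In the second layer the incoming weight vectors are nonzero, and by (5) no two are proportional. The net is therefore strongly irreducible. If $\sigma$ is rational, then $F\equiv0$ and we are done.

[4]: *One more layer.* Suppose that $\sigma$ has a break point. The finite difference

$$B(x)=\sum_{l=0}^{d_0}(-1)^l\binom{d_0}{l}\sigma(x+l)$$

is bounded, since near each of $\pm\infty$ the function $\sigma$ is a polynomial of degree at most $d_0$ plus a bounded term. Hence $F(C+B(x))\equiv0$ for a large constant $C$.

This substitution puts a new first layer in front of the net of step [3]. Its nodes $\sigma(x+l)$ have slope $1$ and nonzero outgoing weights. Their last break points differ, so they are independent together with $1$. The next layer has undergone only an affine change of its common argument, so conditions 1–4 still do not occur. **QED.**

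**Remark 5.4** The net constructed is not minimal. Scaling its output weights gives a continuum of I-O equivalent, strongly irreducible nets of one architecture. In the terminology of [13], the null-net condition fails for every activation in Theorem 1. □

## 6 Algebraic Nets

### 6.1 Why consider radicals?

The proof of Theorem 1 uses the fact that the pieces of all nodes lie in one field, $\mathbb R(x)$. With radicals, different nodes can be separated by a Galois group. Radicals alone are not enough, however. The familiar sigmoid

$$\omega(x)=\frac{x}{\sqrt{1+x^2}}$$

satisfies $\omega(\omega(x))=\omega(\sqrt2\,x)/\sqrt2$. We must prevent a new radical from falling into the field generated by earlier nodes, however many there are and whatever their weights.

We do this with a sigmoid that is infinite at each of its complex branch points, and whose nontrivial conjugates under the odd-order roots grow quadratically at infinity. Branching in any layer then forces poles in all later layers. This bounds the genus of the relevant Riemann surface by the degrees of the functions on it.

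### 6.2 Definitions and Observations

**Definition 6.1** Let $p$ range over the 44 primes with $11\le p\le223$, and let $q$ be their product. Put

$$\rho(x)=\prod_p\left(\frac{x^2+1}{x^2+p}\right)^{1/p},\qquad R(x)=\prod_p\frac{x^4}{(x^2+1)(x^2+p)},$$

with positive roots on the real line, and define

$$\sigma_*(x)=\frac{x^3}{\sqrt{1+x^2}}\,\bigl(1-R(x)\rho(x)\bigr). \tag{7}$$

We write $\Lambda=\rho^q$. This is an even rational function with $\Lambda(\infty)=1$. □

**Observation 6.2** The function $\sigma_*$ is odd, real-analytic, strictly increasing and squashing. To see the last two properties, put $z=1/x^2$ for $x>0$. Then $R\rho$ becomes

$$\psi(z)=\prod_p(1+pz)^{-1-1/p}(1+z)^{-1+1/p}.$$

This function is decreasing and log-convex, hence convex, and $\psi(0)=1$. So $x^2(1-R\rho)=(1-\psi(z))/z$ is positive, is nondecreasing in $x$, and tends to $-\psi'(0)$. It remains to multiply by $\omega$. □

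**Theorem 2** *Let $Q$ be an odd real polynomial, possibly zero, and let $\varepsilon\ne0$ be real. Then*

$$\sigma=Q(\omega)+\varepsilon\sigma_* \tag{8}$$

*has the deep uniqueness property. In particular, so does $\sigma_*$.*

For the rest of Section 6, $\sigma$ is given by (8).

**Observation 6.3** Write $\sigma=s+t$, where

$$s=Q(\omega)+\varepsilon x^2\omega,\qquad t=-\varepsilon x^2\omega R\rho .$$

Let $Z$ consist of $\pm i$ and the 88 points $\pm i\sqrt p$. Then:

- Every branch of $\omega$ and of $\rho$ is holomorphic near each point of the Riemann sphere outside $Z$, including $\infty$.
- At $\infty$, every branch of $t$ has a pole of order $2$.
- At each point of $Z$, the function $t$ is infinite of order at least $1$. The order is $1+1/p$ at $\pm i\sqrt p$, and $44+\frac12-\sum_p1/p$ at $\pm i$. □

### 6.3 On Shared Values

The following lemma uses the counting idea of Nevanlinna's five-value theorem [8].

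**Lemma 6.4** *Let $f_1,\dots,f_r$, with $r\le12$, be nonconstant meromorphic functions on a compact Riemann surface of genus $\mathfrak g$. Put $D=\deg f_1$. Suppose that $2\mathfrak g-2\le8D$, and that $\deg f_j\le D$ and $f_j\ne\pm f_1$ for $j>1$. If $m_1,\dots,m_r$ are integers with $0<|m_1|\le8$, then $\prod_j\Lambda(f_j)^{m_j}$ is not the $q$th power of a meromorphic function.*

**Proof.** Counted with multiplicity, $f_1$ takes the values $\pm i\sqrt p$ at $88D$ points. By the Riemann–Hurwitz formula, its multiplicities $e$ satisfy $\sum(e-1)=2\mathfrak g-2+2D\le10D$. Since $e\le2(e-1)$ when $e\ge2$, at least $68D$ of these points are simple.

Let $P$ be such a simple point, with $f_1(P)^2=-p$. The order of $\Lambda(f_1)^{m_1}$ at $P$ is $-m_1q/p$, which is not divisible by $p$. The order of $\Lambda(f_j)$ at $P$ is divisible by $p$ unless $f_j(P)^2$ is $-p$ or $-1$.

If the product were a $q$th power, $P$ would therefore be a zero of $f_1-f_j$, $f_1+f_j$ or $f_j^2+1$ for some $j>1$. There are at most 33 such functions. None vanishes identically, and each has at most $2D$ zeros. This gives $68D\le66D$, a contradiction. **QED.**

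### 6.4 On the Independence of the Nodes

**Proposition 6.5** *Suppose that conditions 2 and 3 do not occur in the hidden layers of a net. Then $1$, the inputs $x_1,\dots,x_m$, and the outputs $y_v$ of all hidden nodes of all layers are linearly independent.*

Towers of radicals were used for a related purpose by White [15], who proved that $x+1$ and an odd prime power of $x$ generate a free group under composition. Here we must also control sums with arbitrarily many terms.

**Proof.**

[1]: *Reduction to one input.* Restrict the net to a generic line through the origin. Nonzero first-layer weight vectors give nonzero slopes, and so do their nonzero sums and differences. Conditions 2 and 3 thus remain absent. The one-input case then shows that, in any linear relation, all the $y_v$ have coefficient zero. The other coefficients must then vanish too. So we may assume that there is a single input $x$.

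[2]: *Fields and characters.* Write $\omega_v,\rho_v,s_v,t_v$ for the compositions of $\omega,\rho,s,t$ with $g_v$. These functions are real-analytic on $\mathbb R$ and algebraic over $\mathbb C(x)$. We work in an algebraic closure of the field they generate over $\mathbb C(x)$.

Put $L_0=\mathbb C(x)$. Suppose that $L_{k-1}$ is a finite Galois extension of $L_0$ containing the $g_v$ of layer $k$. Obtain $L_k$ by adjoining $\sqrt{1+g^2}$ and $\Lambda(g)^{1/q}$ for every conjugate $g$, over $L_0$, of each of these $g_v$. Then $L_k$ is finite and Galois over $L_0$, and it contains the outputs of layer $k$. Its Galois group over $L_{k-1}$ is abelian, of exponent dividing $2q$. Let $\Gamma_k$ be the subgroup of elements of odd order.

For $v$ in layer $k$, define a character of $\Gamma_k$ by $\chi_v(\tau)=\tau\rho_v/\rho_v$. An element of $\Gamma_k$ fixes $\omega_v$, because $\omega_v^2\in L_{k-1}$. Hence

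$$\tau y_v=s_v+\chi_v(\tau)\,t_v,\qquad\tau\in\Gamma_k. \tag{9}$$

We shall prove the following two statements by induction on $k$.

- $(A_k)$ The $g_v$ of layer $k$ are nonconstant, and no two agree up to sign.
- $(B_k)$ If integers $n_v$, indexed by layer $k$, satisfy $0<\sum|n_v|\le4$, then $\prod\chi_v^{n_v}\ne1$.

Together they show that the $t_v$ are nonzero and that the $\chi_v$ are nontrivial and distinct. Decompose $L_k$ into eigenspaces of $\Gamma_k$. For $f\in L_{k-1}$ and constants $c_u$, it follows from (9) that

$$\text{the }\chi_v\text{-component of }\ f+\sum_{u\in\text{layer }k}c_uy_u\ \text{ is }\ c_vt_v. \tag{10}$$

Applied to the highest layer occurring in a linear relation, (10) proves the proposition. Since conditions 2 and 3 are absent, (10) also shows that $(A_k)$ and $(B_k)$ imply $(A_{k+1})$.

If $\prod\chi_v^{n_v}=1$, then $\eta=\prod\rho_v^{n_v}$ is fixed by $\Gamma_k$. It is also fixed by the elements of order two in $\mathrm{Gal}(L_k/L_{k-1})$, because $\eta^q\in L_{k-1}$ and $q$ is odd. Thus

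$$\prod\chi_v^{n_v}=1\quad\Longrightarrow\quad\eta\in L_{k-1},\qquad\text{where }\ \eta^q=\prod\Lambda(g_v)^{n_v}. \tag{11}$$

Statement $(A_1)$ holds by hypothesis. Statement $(B_1)$ follows from (11) and Lemma 6.4 on the sphere, with $D=1$. From now on we assume both statements for layers $1,\dots,k$, and hence also $(A_{k+1})$. It remains to prove $(B_{k+1})$.

[3]: *Poles pass from a parent to its child.* Let $X$ be the compact Riemann surface with function field $L_k$. For a finite set $E\subset X$, let $\mathrm{pol}(f,E)$ be the sum of the orders of the poles of $f$ in $E$.

Let $u$ be a node of layer $l\le k$ and a parent of $u'$. We claim that if $E$ is invariant under $\mathrm{Gal}(L_k/L_{l-1})$, then

$$\mathrm{pol}(g_{u'},E)\ \ge\ \tfrac12\,\mathrm{pol}(t_u,E)\ \ge\ \mathrm{pol}(g_u,E). \tag{12}$$

The second inequality holds because $t$ has a double pole at $\infty$. For the first, use (9) to write

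$$\tau g_{u'}=f_0+\sum_a\chi_a(\tau)\,w_{au'}\,t_a,\qquad\tau\in\Gamma_l,$$

where $a$ ranges over the parents of $u'$ and $f_0$ does not depend on $\tau$. Fix $P\in E$ and a local coordinate at $P$. Let $\nu$ be the least order at $P$ among $f_0$ and the $t_a$. The coefficient of order $\nu$ in $\tau g_{u'}$ has the form

$$\varphi(\tau)=c_0+\sum_ac_a\chi_a(\tau),$$

where the constants are not all zero. Let $V=|c_0|^2+\sum|c_a|^2$.

By $(B_l)$, a product of two of the characters $1,\chi_a$ determines its factors up to order. So the mean of $|\varphi|^2$ over $\Gamma_l$ is $V$, and the mean of $|\varphi|^4$ is at most $2V^2$. (This is the classical fourth-moment estimate; compare [9].) By the Cauchy–Schwarz inequality, $\varphi(\tau)\ne0$ for at least half of all $\tau$. For those $\tau$, the order of $\tau g_{u'}$ at $P$ is $\nu\le\mathrm{ord}_P\,t_u$.

Summing over $P$, we find that the mean of $\mathrm{pol}(\tau g_{u'},E)$ is at least $\frac12\mathrm{pol}(t_u,E)$. Each $\tau$ extends to an element of $\mathrm{Gal}(L_k/L_{l-1})$, which preserves $E$. Hence $\mathrm{pol}(\tau g_{u'},E)=\mathrm{pol}(g_{u'},E)$ for all $\tau$, and (12) follows.

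[4]: *Branching is bounded by degree.* Let $e_P$ be the multiplicity of the function $x$ at $P\in X$. For a node $v$ of layer at most $k+1$, define the finite set

$$E_v=\{P\in X:\ g_a(P)\in Z\text{ for some ancestor }a\text{ of }v\}.$$

Observation 6.3 and induction along the layers give the following fact.

$(*)$ If $P\notin E_v$, then near $P$ the function $g_v$, and the functions $\omega_a,\rho_a$ for all ancestors $a$ of $v$, are single-valued meromorphic functions of $x$.

We claim that

$$\sum_{P\in E_v}e_P\ \le\ 2\deg_Xg_v. \tag{13}$$

List the ancestors of $v$ in an order in which the layer number never decreases. Let $E^a$ be the set of $P\in E_v$ for which $a$ is the first ancestor with $g_a(P)\in Z$. These sets partition $E_v$. If $a$ lies in layer $j$, then $E^a$ is defined by the values of functions in $L_{j-1}$. It is therefore invariant under $\mathrm{Gal}(L_k/L_{l-1})$ whenever $j\le l\le k$.

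At $P\in E^a$, fact $(*)$ applies to the node $a$. So $g_a-g_a(P)$ vanishes at $P$ to order at least $e_P$. By Observation 6.3, $t_a$ has a pole of order at least $e_P$ there. Now apply (12) along a chain of nonzero weights from $a$ to $v$. The result is

$$\mathrm{pol}(g_v,E^a)\ \ge\ \tfrac12\,\mathrm{pol}(t_a,E^a)\ \ge\ \tfrac12\sum_{P\in E^a}e_P .$$

Summing over $a$ gives (13).

[5]: *A subfield of small genus.* Suppose that $(B_{k+1})$ fails for certain integers $n_v$. Let $W$ be the set of nodes with $n_v\ne0$, so that $1\le|W|\le4$. Let $K\subset L_k$ be the field generated over $\mathbb C(x)$ by $\omega_a$ and $\rho_a$, for all ancestors $a$ of nodes in $W$. It contains $g_v$ for each $v\in W$.

Let $X'$ be the Riemann surface of $K$, let $\mathfrak g$ be its genus, and put $n=[L_k:K]$. Choose $v_1\in W$ for which $D=\deg_{X'}g_{v_1}$ is largest.

If $x$ has multiplicity $e_{P'}>1$ at $P'\in X'$, then by $(*)$ every point of $X$ above $P'$ lies in $\bigcup_{v\in W}E_v$. The sum of $e_P$ over these points is $ne_{P'}$. The Riemann–Hurwitz formula and (13) now give

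$$2\mathfrak g-2\ \le\sum_{e_{P'}>1}e_{P'}\ \le\ \frac2n\sum_{v\in W}\deg_Xg_v\ =\ 2\sum_{v\in W}\deg_{X'}g_v\ \le\ 8D. \tag{14}$$

[6]: *Moving the relation into $K$.* By (11), there is an $\eta\in L_k$ with

$$\eta^q=\prod_{v\in W}\Lambda(g_v)^{n_v}\in K .$$

Choose a parent $u$ of $v_1$, and choose $\tau\in\Gamma_k$ with $\chi_u(\tau)\ne1$. The map $\tau$ multiplies each generator of $K$ by a root of unity, so $\tau K=K$. We claim that

$$\xi=\frac{\eta\cdot\tau^2\eta}{(\tau\eta)^2}\in K. \tag{15}$$

Put $M=L_{k-1}K$. Every element of $\mathrm{Gal}(L_k/M)$ multiplies $\eta$ by a root of unity. It also commutes with $\tau$, because $\mathrm{Gal}(L_k/L_{k-1})$ is abelian. It therefore fixes $\eta_1=\tau\eta/\eta$. Thus $\eta_1\in M$, and clearly $\eta_1^q\in K$.

Next, $M$ is Galois over $K$, since $L_{k-1}$ is Galois over $\mathbb C(x)$. Let $\iota\in\mathrm{Gal}(M/K)$. Both $\iota$ and $\tau$ preserve each of the fields $L_{k-1}$ and $K$. Moreover $\tau$ is the identity on the first, and $\iota$ is the identity on the second. Hence they commute on $M$. As $\iota$ multiplies $\eta_1$ by a root of unity, it fixes $\tau\eta_1/\eta_1=\xi$. This proves (15).

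[7]: *The contradiction.* We have

$$\xi^q=\prod_{v\in W}\Bigl(\Lambda(g_v)\,\Lambda(\tau g_v)^{-2}\,\Lambda(\tau^2g_v)\Bigr)^{n_v}. \tag{16}$$

Since $\Lambda$ is even, we may collect the factors according to the classes $[f]=\{f,-f\}$. At most 12 classes occur. Their members are nonconstant and have degree at most $D$ on $X'$, because $\tau$ is an automorphism of $K$.

By $(A_{k+1})$ the classes $[g_v]$ are distinct. Put $n[g_v]=n_v$, and put $n[f]=0$ for every other class. The exponent of $\Lambda(f)$ in (16) is then

$$m[f]=n[f]-2n[\tau^{-1}f]+n[\tau^{-2}f].$$

By (10), $\tau g_{v_1}\ne g_{v_1}$. Also $\tau g_{v_1}\ne-g_{v_1}$, since $\tau$ has odd order. The length of the orbit of $[g_{v_1}]$ under $\tau$ thus divides $q$ and exceeds $1$. So it is at least 11.

On this orbit, $n[\cdot]$ is nonzero at between one and four places, so it is not constant. A periodic sequence whose second differences all vanish is constant. Hence some class $[f_1]$ in the orbit has $m[f_1]\ne0$. For this class, $|m[f_1]|\le2\sum|n_v|\le8$ and $\deg_{X'}f_1=D$.

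Now (14), (15) and (16) contradict Lemma 6.4. This proves $(B_{k+1})$ and completes the induction. **QED.**

### 6.5 From Independence to Uniqueness

**Proof of Theorem 2.** Let $N_1$ and $N_2$ be irreducible and I-O equivalent. We merge their hidden layers in order, starting from the common inputs.

Suppose that the layers below $k$ have been merged. Regard the incoming weights of each node of layer $k$ as a vector indexed by the merged layer $k-1$, filling in zeros. If a node of $N_2$ has the same weights and threshold as a node of $N_1$ up to sign, flip its sign if necessary and identify the two. By irreducibility, no node is identified with two others. If only one net has a layer $k$, keep that layer as it is.

Conditions 2 and 3 do not occur in the merged layers. By Proposition 6.5, corresponding outputs of $N_1$ and $N_2$ are the same linear combination of $1$, the inputs and the merged nodes. By the absence of condition 1, every node in the last hidden layer of either net occurs in some output. So the nets have the same depth, the same last layer and the same output weights and thresholds.

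Every other hidden node of either net is a parent of a node in the next layer of that net, and identified nodes have the same parents. Descending through the layers, we find that all nodes have been identified. **QED.**

**Corollary 6.6** For the activations (8), an irreducible net has the least number of hidden nodes among all nets, of any depth, with its I-O map. Indeed, any such net can be made irreducible by removing nodes, and Theorem 2 then applies. □

**Corollary 6.7** Every odd squashing function is a uniform limit on $\mathbb R$ of algebraic, real-analytic functions with the deep uniqueness property. Indeed, it is an odd continuous function of $\omega\in[-1,1]$, so the Weierstrass theorem approximates it by some $Q(\omega)$. It remains to take $\varepsilon$ small in (8). □

## 7 The Cost of Testing Equivalence

For the activations (8), two irreducible nets can be tested for I-O equivalence by matching their weights layer by layer. We now compare this with the piecewise rational case.

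### 7.1 Problem Description

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability over $\mathbb R$ of a system of integer polynomial equations and inequalities. The complements of these problems form the class $\forall\mathbb R$, which contains coNP.

For piecewise linear activations, equivalence lies in coNP [17]. Wurm [16] proved $\exists\mathbb R$-hardness of reachability for several nonlinear activations. In that problem, inequalities on the outputs are part of the instance. In the equivalence problem the net has to test inequalities by itself.

We use the following theorem of Mnëv and Shor [7, 10]; see also [6]. *Given a sign $+$ or $-$ for each triple $i<j<k$ of indices, it is $\exists\mathbb R$-complete to decide whether there are points in the plane whose triples have these orientations.*

### 7.2 A One-Sided Net

**Lemma 7.1** *For every piecewise rational squashing function $\sigma$, there is a one-input net $T$ that vanishes on $(-\infty,0]$, is strictly increasing on $[0,2]$, and satisfies $T(1)\le1$.*

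**Proof.** It is enough to find a net whose last piece is zero but whose output is not identically zero. Just to the left of its last break point, such an output is a nonconstant rational function, hence strictly monotone. Affine changes of the input and a scaling of the output then give $T$.

If all pieces of $\sigma$ are polynomials, its last piece is constant, and we subtract that constant from $\sigma$. So assume that some piece $r_0$ has a finite pole $z_1$.

[1]: *Some one-input net $h$ has a piece $r$ with a pole $z_0$ in the upper half-plane.* If $z_1$ is not real, take $h=\sigma$. Otherwise choose $c$ inside the interval of $r_0$ with $r_0''(c)\ne0$. Near $0$, the function

$$e(x)=\sigma(c+x)+\sigma(c-x)-2\sigma(c) \tag{17}$$

agrees with a nonconstant even rational function $e_0$. Choose $y>0$ for which $e_0(iy)$ is finite and nonzero. This value is real. With $a=(z_1-c)/e_0(iy)$, the piece at $0$ of $h(x)=\sigma(c+a\,e(x))$ has a pole at $iy$.

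[2]: *Angles.* For a piecewise rational $f$ and a real $t$, let $J_tf$ be the piece to the right of $t$ minus the piece to its left. For $0<\phi<\pi$, put

$$Y_\phi(f)=\{\gamma\in G:\ J_{\gamma(0)}f\text{ has a pole at }\gamma(\cos\phi+i\sin\phi)\}.$$

This set is finite. It is nonempty for only finitely many $\phi$, which we call the *angles* of $f$. We have $Y_\phi(f\circ\gamma)=\gamma^{-1}Y_\phi(f)$.

Order $G$ by comparing values near $+\infty$. This total order is invariant under multiplication on either side. Let $\phi$ be an angle of $f$, and consider a finite nonempty sum $\sum c_\gamma f\circ\gamma$ with nonzero coefficients. The product of the largest $\gamma^{-1}$ and the largest element of $Y_\phi(f)$ belongs to exactly one of the sets $Y_\phi(f\circ\gamma)$. The corresponding pole cannot cancel, so $\phi$ is an angle of the sum.

[3]: *Infinitely many angles in bounded degree.* The function $\sigma$ has a break point $b$, since a rational function cannot have distinct finite limits at $\pm\infty$. The rational function $J_b\sigma$ is nonzero and vanishes at $b$. It therefore has a pole $w\ne b$ on the Riemann sphere.

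Let $t$ lie inside the interval on which $h=r$, with $r'(t)\ne0$. For $a>0$, put

$$f_{t,a}(x)=\sigma\bigl(b+a(h(x)-h(t))\bigr).$$

These nets have a common depth, and the degrees of their pieces have a common bound $d$. The jump

$$J_tf_{t,a}=\pm(J_b\sigma)\bigl(b+a(r-r(t))\bigr)$$

has a pole at each solution $z$ of $r(z)=r(t)+(w-b)/a$. As $a\to0$, the right side tends to $\infty$, or equals it. Since $r$ is an open map of the sphere, there are solutions tending to $z_0$. Thus $\arg(z_0-t)$ lies in the closure of the set of angles of our family. As $t$ varies this argument takes infinitely many values, so the family has infinitely many angles.

[4]: Choose members $f_1,\dots,f_{8d+1}$ of the family, each with an angle that its predecessors lack. Apply Lemma 5.3 to their last pieces. This gives a nontrivial combination $\sum c_{j,\gamma}f_j\circ\gamma$ with last piece zero. Let $j$ be the largest index that occurs in it. By step [2], the new angle of $f_j$ is an angle of the combination. The combination is therefore not identically zero. **QED.**

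### 7.3 Results

**Theorem 3** *Let $\sigma$ be a piecewise rational squashing function with real algebraic coefficients, and suppose that it is not piecewise linear. There are a real number field $\mathbb F$ and an integer $L$ such that I-O equivalence is $\forall\mathbb R$-complete for nets with weights in $\mathbb F$ and at most $L$ hidden layers. This holds even when one net is the zero net. For odd $\sigma$, it holds even for irreducible nets.*

**Proof.**

[1]: The graph of $\sigma$ is semialgebraic. With one variable for each input and each node, the statement that two nets differ somewhere is an existential sentence of polynomial length. So the problem lies in $\forall\mathbb R$.

[2]: For a fixed architecture, the properties of $T$ in Lemma 7.1 are first-order conditions on the weights. By Tarski's transfer principle, the weights can be taken real algebraic. Let $\mathbb F$ contain them, together with the coefficients and break points of $\sigma$.

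Choose a rational $c$ that is not a break point and has $\sigma''(c)\ne0$. With $e$ as in (17), put $S=e/\sigma''(c)$. Near $0$, either $S(y)=y^2$, or $S(y)=y^2+\kappa y^l+\cdots$ with $\kappa\ne0$ and $l\ge4$ even. In the second case the leading error of $8S(y/2)-S(y)$ is $\kappa(2^{3-l}-1)y^l$, which has the opposite sign. In both cases we obtain nets $S_-$ and $S_+$, with one hidden layer, such that near $0$

$$S_-(y)\le y^2\le S_+(y),\qquad S_\pm(y)=y^2+O(y^4). \tag{18}$$

[3]: An instance of the orientation problem asks whether certain quadratic forms $\Delta_1,\dots,\Delta_M$, in the coordinates $z$ of the points, can all be positive. Each $\Delta_i$ is a signed sum of six products $z_az_b$. It is therefore a signed sum of twelve squares of forms $(z_a\pm z_b)/2$. Replace each added square by $S_-$ and each subtracted square by $S_+$, and call the result $U_i$. On a cube about $0$ whose side depends only on $\sigma$,

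$$|U_i|\le1,\qquad U_i\le\Delta_i,\qquad U_i=\Delta_i+O(|z|^4).$$

Substitute $z_a=\delta(\sigma(x_a)-c_1)$, where $c_1$ is a rational number strictly between the limits of $\sigma$ and $\delta>0$ is a small rational constant. Then $z$ ranges over a neighborhood of $0$ inside that cube.

If all the $U_i$ are positive at some input, so are all the $\Delta_i$. Conversely, if all the $\Delta_i(z)$ are positive, then all the $U_i(\lambda z)$ are positive for small $\lambda>0$. So the instance is solvable exactly when some input makes every $U_i$ positive.

[4]: Form the net

$$N=\sum_{j=1}^MT\Bigl(T(U_j)-\sum_{i=1}^MT(U_j-U_i)\Bigr). \tag{19}$$

It is layered, its size is polynomial, and its depth depends only on $\sigma$.

If some $U_i\le0$, then $T(U_j-U_i)\ge T(U_j)$ for every $j$, so $N=0$. If all the $U_i$ are positive, then every term of (19) is nonnegative, and the term with the least $U_j$ equals $T(T(U_j))>0$. Hence $N\equiv0$ exactly when the instance has no solution.

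Finally, for odd $\sigma$ we may remove the nodes that meet conditions 2 and 3, working upward, and then those that meet condition 1, working downward. The depth is bounded, so the values of constant nodes have polynomial length. The whole reduction thus takes polynomial time. **QED.**

## 8 Conclusion

We have examined whether the reducibility and uniqueness theory of tanh nets carries over, at arbitrary depth, to activations of an algebraic kind. For piecewise rational activations it never does. For the squashing functions of Theorem 3, no polynomial-time test of equivalence can replace it unless $\mathrm P=\exists\mathbb R$. Once radicals are admitted, the theory carries over to all layered nets, for a set of activations that is dense among the odd squashing functions.

Three points remain open. We do not know whether two hidden layers always suffice in Theorem 1. Our proof of Theorem 2 does not cover short-cut connections between layers. Finally, $\sigma_*$ was chosen to keep the proof short, not to be fast to evaluate, and we do not know whether a single square root can do the same work.
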